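\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Aggregated Momentum Beyond Convexity:\\The Exact Exponent of Passive Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated Momentum (AggMo) suppresses oscillations without detecting them, by mixing velocities with different damping coefficients. We determine how much such a fixed linear rule can accelerate non-convex optimization when the gradient and Hessian are Lipschitz. Gradient descent guarantees an average gradient norm of $O(T^{-1/2})$ over $T$ steps. We show that a weighted mixture of infinitely many velocities guarantees $O(T^{-q_*})$ for all $T$ at once, where $q_*=9-6\sqrt2\approx0.5147$. Its constant learning rate depends only on the Lipschitz constants and the initial gap. It uses no restarts, schedules, randomness or iterate averaging. The exponent is optimal among all time-invariant linear methods with scalar coefficients that use their latest gradient and converge on convex quadratics. With finitely many state vectors, such methods cannot exceed the exponent $1/2$. Finally, for AggMo with nonnegative weights, $\Theta(\log\log N)$ velocities are necessary and sufficient to sustain a given exponent in $(1/2,q_*)$ at all horizons up to $N$.
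\end{abstract}

\section{Introduction}

A momentum method can deal with oscillations in two ways. It can watch for them and intervene, for example by resetting its velocity \citep{odonoghue}. Or it can be designed so that they die out unaided. \citet{lucas} took the second route with Aggregated Momentum (AggMo), which mixes velocities with different damping coefficients, and called the effect \emph{passive damping}. They hoped that one fixed choice of hyperparameters would speed up the training of non-convex models. Their analysis, however, covered only quadratics and online convex programming.

There is a standard setting in which to test this hope. For non-convex functions with Lipschitz gradient and Hessian, gradient descent finds a gradient of norm $O(T^{-1/2})$ in $T$ steps. Restarted momentum achieves $O(T^{-4/7})$ \citep{lilin}, which is optimal for deterministic first-order methods \citep{zhou}. To our knowledge, every method known to improve the exponent $1/2$ either reacts to its own trajectory or has coefficients which depend on the time or the target accuracy. The existing non-convex guarantee for AggMo is $O(T^{-1/2})$ \citep{danilova}.

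In this work, we show that passive damping alone improves the exponent, and we find exactly how far. If the damping coefficients are spread over all time scales with suitable weights, the average gradient norm along the iterates is
\[
O(T^{-q_*}),\qquad q_*=9-6\sqrt2=0.5147\ldots,
\]
simultaneously for every $T$. Thus some iterate is $\eps$-stationary after $O(\eps^{-1-2\sqrt2/3})$ steps. The learning rate must be small in terms of the Lipschitz constants and the initial gap, but it does not depend on $T$ or $\eps$. One optimizer which achieves this is Beta-Averaged Momentum, the continuous version of AggMo from the last appendix of \citet{lucas}.

We then prove a matching lower bound on the exponent. It applies to any method whose step is a fixed linear filter of the past gradients, with scalar coefficients of either sign and unlimited memory. We require only that the method uses its latest gradient and converges on convex quadratics. If the filter has finitely many states, the exponent is at most $1/2$.

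In this setting, then, aggregation achieves a rate which no fixed tuning of classical or Nesterov momentum can match, but it recovers only part of the gain that restarts provide. Few velocities are needed over a finite run: we show that AggMo with nonnegative weights needs $\Theta(\log\log N)$ of them to keep an exponent in $(1/2,q_*)$ until step $N$.

\section{Background: momentum with fixed hyperparameters}

\paragraph{Non-convex problems} Fix $L,\rho,\Delta>0$. The class $\F$ consists of all pairs $(f,\theta_0)$, in any finite dimension, such that $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz in operator norm, and $f(\theta_0)-\inf f\le\Delta$. We write $|\cdot|$ for the Euclidean norm and measure an optimizer by
\[
\A_T=\sup_{(f,\theta_0)\in\F}\ \frac1T\sum_{t=0}^{T-1}|\nabla f(\theta_t)|.
\]
A bound on $\A_T$ also bounds the smallest gradient among the first $T$ iterates.

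\paragraph{Aggregated Momentum} Let $\mu$ be a probability measure on $[0,1)$, which we call the \emph{damping distribution}, and let $\gamma>0$. Starting from $v_0(\beta)=0$, we iterate
\begin{equation}\label{eq:aggmo}
v_t(\beta)=\beta v_{t-1}(\beta)-\nabla f(\theta_{t-1}),\qquad
\theta_t=\theta_{t-1}+\gamma\int v_t(\beta)\,d\mu(\beta).
\end{equation}
A single atom gives classical momentum \citep{polyak}. A measure with $K$ atoms gives AggMo with a separate nonnegative learning rate for each velocity. This form includes Nesterov momentum with constant parameters \citep[Section 4]{lucas}. A Beta distribution gives Beta-Averaged Momentum.

\paragraph{Time-invariant linear methods} More generally, any real sequence $(h_k)_{k\ge0}$, which we call a \emph{kernel}, defines the method
\begin{equation}\label{eq:lti}
\theta_{t+1}=\theta_t-\sum_{k=0}^t h_k\nabla f(\theta_{t-k}).
\end{equation}
The kernel may depend on $L,\rho,\Delta$, but the same kernel is used for every horizon. Equation~\ref{eq:aggmo} is the case $h_k=\gamma\int\beta^k\,d\mu$. We write $h(z)=\sum_kh_kz^k$. If the method can be run as a linear recursion on finitely many state vectors, then $h(z)$ is rational.

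We call a kernel \emph{admissible} if $h_0\ne0$ and the iterates tend to $0$ on $f(x)=\lambda x^2/2$ for every $\lambda\in(0,L]$.

\section{Passive damping at every frequency}\label{sec:method}

Suppose that the gradient oscillates at frequency $\omega$. Two quantities describe how the velocities respond:
\[
M(\omega)=\int\frac{d\mu(\beta)}{|1-\beta e^{i\omega}|},\qquad
R(\omega)=\int\frac{(1-\beta)\,d\mu(\beta)}{|1-\beta e^{i\omega}|^2}.
\]
The first bounds the size of the response. The second measures the part of the response which dissipates energy. We always have $R\le M$, and resonance becomes possible when $R\ll M$. For one velocity this happens whenever $|\omega|\gg1-\beta$. A mixture can keep the two comparable while both grow at low frequencies.

\begin{definition}
Let $a>0$, $0\le\delta\le a$, $a+\delta<1/3$ and $1\le\tau\le\infty$. Write $\omega_\tau=\max\{|\omega|,1/\tau\}$. We say that $\mu$ is \emph{$(a,\delta,\tau)$-balanced} with constant $B$ if
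\[
M(\omega)\le B\,\omega_\tau^{-a}\quad\text{and}\quad R(\omega)\ge B^{-1}\omega_\tau^{-a+\delta}\qquad\text{for }0<|\omega|\le\pi .
\]
\end{definition}

Here $a$ controls how quickly speed builds up, $\tau$ is the longest time scale, and $\delta$ allows gaps between time scales.

\paragraph{Choosing the damping distribution} The following choices are verified in Appendix~\ref{app:examples}.

\begin{lemma}\label{lem:examples}
Let $0<a<1/3$. In (b) and (c), let $1\le K\le\infty$ and give the atoms $\beta^{(1)},\ldots,\beta^{(K)}$ weights proportional to $(1-\beta^{(i)})^{1-a}$.
\begin{enumerate}
\item[(a)] The distribution $\mathrm{Beta}(a,1-a)$ is $(a,0,\infty)$-balanced.
\item[(b)] The choice $\beta^{(i)}=1-10^{1-i}$ is $(a,0,10^{K-1})$-balanced.
\item[(c)] If $0<\delta\le a$ and $a+\delta<1/3$, the choice $\beta^{(i)}=1-2^{-(1+\delta)^{i-1}}$ is $(a,\delta,2^{(1+\delta)^{K-1}})$-balanced.
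\end{enumerate}
In each case $B$ depends only on $a$ and $\delta$.
\end{lemma}

Choice (b) keeps the damping vector $[0,0.9,0.99,\ldots]$ of \citet{lucas} and changes only the weights.

\paragraph{Memory overhead} Choice (a), and the choices with $K=\infty$, can be run through Equation~\ref{eq:lti} by storing the gradient history. For finite $K$ we store $K$ velocities. Section~\ref{sec:count} determines how large $K$ must be.

\section{Convergence analysis}

\subsection{Analyzing non-convex convergence}

Our rates are expressed through the function
\[
q(a)=\frac{2+a-a^2}{4+a}=9-(4+a)-\frac{18}{4+a}.
\]
It exceeds $1/2$ for $0<a<1/2$. Its maximum over $a\ge0$ is $q_*=9-6\sqrt2$, attained at $a_*=3\sqrt2-4\approx0.243$.

\begin{theorem}\label{thm:upper}
Let $\mu$ be $(a,\delta,\tau)$-balanced with constant $B$. There is $c=c(a,\delta,B)>0$ such that the following holds whenever $0<\gamma\le c\min\{L^{-1},(\rho^2\Delta)^{-1/3}\}$. The iterates of Equation~\ref{eq:aggmo} satisfy $\nabla f(\theta_t)\to0$ on every problem in $\F$, and
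\[
\A_T\le C\,T^{-q(a)+2\delta}\qquad\text{for all }1\le T\le\tau^4,
\]
where $C$ depends only on $a,\delta,B,\gamma,L,\rho,\Delta$. In particular, for such a learning rate, $\mu=\mathrm{Beta}(a_*,1-a_*)$ gives an admissible kernel with $\A_T\le CT^{-q_*}$ for all $T\ge1$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, splits the gradient sequence at a frequency $1/n$. Take $\delta=0$ for simplicity. Slowly varying gradients dissipate energy $n^a$ times faster than under gradient descent, so their average size is $O((Tn^a)^{-1/2})$. Since no frequency resonates, quickly varying gradients can be sustained only by changes in the Hessian. The squared step length is $O(T^{a-1})$ on average, so the Taylor error over $n$ steps is $O(n^2T^{a-1})$. Together these give
\begin{equation}\label{eq:tradeoff}
\A_T\le C\big((Tn^a)^{-1/2}+n^2T^{a-1}\big).
\end{equation}
The scale $n$ appears only in the analysis. We may therefore optimize it for each $T$ without changing the algorithm.

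\subsection{The limit of passive damping}

Equation~\ref{eq:tradeoff} contains a conflict. A larger $a$ improves the first term, but it also lets the optimizer coast faster through a changing landscape, which worsens the second. No admissible kernel avoids this conflict.

An \emph{output rule} is any deterministic map from $\theta_0,\ldots,\theta_{T-1}$, and the values and gradients of $f$ there, to a point $\widehat\theta_T$. Averaging the iterates is one example.

\begin{theorem}\label{thm:lower}
Fix an admissible kernel. Let $q>q_*$, or let $q>1/2$ if $h(z)$ is rational.
\begin{enumerate}
\item[(i)] $\A_T$ is not $O(T^{-q})$.
\item[(ii)] Suppose also that the average gradient norm is $O(T^{-1/2})$ uniformly over the one-dimensional convex quadratics in $\F$, as it is for gradient descent. Fix any output rule. Then for infinitely many $T$ there is a problem in $\F$ on which $\theta_0,\ldots,\theta_{T-1}$ and $\widehat\theta_T$ all have gradient norm at least $T^{-q}/2$.
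\end{enumerate}
\end{theorem}

Hence $q_*$ is the largest exponent achieved by an admissible kernel. The proof, in Appendix~\ref{app:lower}, also shows that the exponent $q(a)$ is exact for $\mathrm{Beta}(a,1-a)$ under the assumptions of Theorem~\ref{thm:upper}.

The hard function uses the optimizer's speed against it. A very gentle slope makes one coordinate coast at little cost in function value. The function reads this coordinate as a \emph{clock}, and presents a gradient in a new direction every $n$ steps. A kernel which responds strongly over $n$ steps makes these gradients expensive. But a fixed kernel must respond strongly at every large scale, and its response over $T$ steps is what makes the clock cheap.

\subsection{How many velocities are needed}\label{sec:count}

\begin{theorem}\label{thm:count}
For each $q\in(1/2,q_*)$ there is a constant $C_0$ such that, for every $N\ge16$, some instance of Equation~\ref{eq:aggmo} with $O(\log\log N)$ velocities satisfies
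\begin{equation}\label{eq:uptoN}
\A_T\le C_0T^{-q}\qquad\text{for all }1\le T\le N.
\end{equation}
Conversely, for any $q>1/2$ and any $C_0$, every instance of Equation~\ref{eq:aggmo} satisfying Equation~\ref{eq:uptoN} has $\Omega(\log\log N)$ velocities. The implied constants depend only on $q,C_0,L,\rho,\Delta$.
\end{theorem}

The proof is in Appendix~\ref{app:count}. At the endpoint $q=q_*$, Lemma~\ref{lem:examples}(b) and Theorem~\ref{thm:upper} show that $O(\log N)$ velocities suffice.

\section{Related work}

Non-convex acceleration under a Lipschitz Hessian has been obtained by exploiting negative curvature \citep{carmon,jin} and by restarting \citep{lilin,marumo}. Several recent works try to remove these mechanisms. \citet{okamura} prove the rate $T^{-4/7}$ for an average of the heavy-ball differential equation, with friction tuned to $T$. \citet{hermant} obtain a discrete counterpart with random coefficients, also tuned to the horizon. \citet{ushiyama} avoid restarts by controlling the momentum according to the size of the velocity. These methods are faster than ours, and none is a fixed kernel.

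Our energy estimate starts from the trapezoidal inequality used by \citet{marumo}. Related Verlet energies give acceleration for tuned classical momentum on strongly convex functions with Lipschitz Hessian \citep{verlet}. Expressing dissipation in the frequency domain goes back to Popov's criterion in control theory; see \citet{lessard} for the control view of optimizers.

Power-law memory is known to help on quadratics. \citet{yarotsky} accelerates stochastic gradient descent on quadratics with power-law spectra using stationary methods with infinite memory. He builds these methods from mixtures of exponentials and approximates them with geometrically spaced ones. Our kernels in Lemma~\ref{lem:examples}(a) and (b) are of the same kind. Our contribution is the non-convex guarantee and its optimality.

\citet{arjevani} show that stationary methods with finite memory cannot accelerate smooth convex minimization, and \citet{goujaud} rule out acceleration of classical momentum on smooth strongly convex functions. Theorem~\ref{thm:lower} must handle infinite memory, where the obstruction on quadratics disappears. Its first step, applying the Schwarz lemma to a transfer function which omits a ray, is borrowed from gain margin theory \citep{tannenbaum}.

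\section{Conclusion}

On non-convex functions with Lipschitz gradient and Hessian, a fixed mixture of velocities can converge polynomially faster than gradient descent. Among admissible time-invariant linear methods, the best exponent is exactly $9-6\sqrt2$, and any exponent above $1/2$ requires infinitely many states. The gain is small, and these worst-case results do not predict performance on a particular network. They do show that passive damping is a source of acceleration in its own right, and that it cannot fully replace restarts.

\begin{thebibliography}{99}
\bibitem[Arjevani and Shamir(2016)]{arjevani} Y.~Arjevani and O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. \emph{ICML}, 2016.
\bibitem[arXiv:2612.10227(2026)]{verlet} Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
\bibitem[Carmon et~al.(2017)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
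\bibitem[Danilova(2022)]{danilova} M.~Danilova. On the convergence analysis of aggregated heavy-ball method. arXiv:2203.02396, 2022.
\bibitem[Goujaud et~al.(2023)]{goujaud} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem[Hermant et~al.(2026)]{hermant} J.~Hermant, J.-F.~Aujol, C.~Dossal, L.~Huang, A.~Rondepierre and I.~Waldspurger. Continuized Nesterov momentum achieves the $O(\eps^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
\bibitem[Jin et~al.(2018)]{jin} C.~Jin, P.~Netrapalli and M.~Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
\bibitem[Lessard et~al.(2016)]{lessard} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1), 2016.
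\bibitem[Li and Lin(2023)]{lilin} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{JMLR}, 24(157), 2023.
\bibitem[Lucas et~al.(2019)]{lucas} J.~Lucas, S.~Sun, R.~Zemel and R.~Grosse. Aggregated momentum: Stability through passive damping. \emph{ICLR}, 2019. arXiv:1804.00325.
\bibitem[Marumo and Takeda(2024)]{marumo} N.~Marumo and A.~Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. \emph{SIAM Journal on Optimization}, 34(2), 2024.
\bibitem[O'Donoghue and Cand\`es(2015)]{odonoghue} B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Foundations of Computational Mathematics}, 15(3), 2015.
\bibitem[Okamura et~al.(2024)]{okamura} K.~Okamura, N.~Marumo and A.~Takeda. Heavy-ball differential equation achieves $O(\eps^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100, 2024.
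\bibitem[Polyak(1964)]{polyak} B.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5), 1964.
\bibitem[Tannenbaum(1980)]{tannenbaum} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{International Journal of Control}, 32(1), 1980.
\bibitem[Ushiyama and Sato(2026)]{ushiyama} K.~Ushiyama and S.~Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050, 2026.
\bibitem[Yarotsky(2025)]{yarotsky} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
\bibitem[Zhou(2026)]{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\appendix

\section{Balanced Damping Distributions}\label{app:examples}

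\paragraph{Proof of Lemma~\ref{lem:examples}} Write $\eta=1-\beta$. For $|\omega|\le\pi$ we have, up to absolute constants,
\begin{equation}\label{eq:denom}
|1-\beta e^{i\omega}|=\big(\eta^2+4\beta\sin^2(\omega/2)\big)^{1/2}\asymp\eta+|\omega|.
\end{equation}
In (a) the density is proportional to $\beta^{a-1}\eta^{-a}$. Thus
\[
M(\omega)\le C+C\int_0^{1/2}\frac{\eta^{-a}}{\eta+|\omega|}\,d\eta\le C|\omega|^{-a}.
\]
The range $|\omega|/8\le\eta\le|\omega|/4$ contributes at least $c|\omega|^{-a}$ to $R(\omega)$.

In (b) and (c) the numbers $\eta_i=1-\beta^{(i)}$ decrease at least geometrically, so the normalizing constant is bounded above and below independently of $K$. Since $\eta_i\ge1/\tau$,
\[
M(\omega)\le C\sum_{\eta_i\ge\omega_\tau}\eta_i^{-a}+\frac{C}{\omega_\tau}\sum_{\eta_i<\omega_\tau}\eta_i^{1-a}\le C\omega_\tau^{-a}.
\]
If $\omega_\tau>\eta_1$, the first atom gives $R(\omega)\ge c$, which suffices. Otherwise take the smallest $\eta_i\ge\omega_\tau$. Its atom gives $R(\omega)\ge c\eta_i^{-a}$. In (b) we have $\eta_i\le10\,\omega_\tau$. In (c) we have $\eta_i^{1+\delta}\le\omega_\tau$, and $a/(1+\delta)\ge a-\delta$. \qed

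\section{Convergence Proof}\label{app:upper}

We assume the hypotheses of Theorem~\ref{thm:upper}, with $\gamma L\le1$, and put $\alpha=a+\delta<1/3$. Fix $T$. Let $g_t=\nabla f(\theta_t)$ for $0\le t<T$ and $g_t=0$ for all other integers $t$. For every integer $t$, define
\[
u_t=-\sum_{k\ge0}h_kg_{t-k},\qquad \bar u_t=\tfrac12(u_t+u_{t-1}),\qquad u''_t=u_t-2u_{t-1}+u_{t-2}.
\]
Then $u_t=\theta_{t+1}-\theta_t$ for $0\le t<T$. We write $\|\cdot\|_{p,T}$ for the $\ell^p$ norm over $0\le t<T$.

Let $z=e^{i\omega}$ and $\hat g(\omega)=\sum_tg_tz^t$. Integrals in $\omega$ are over $[-\pi,\pi]$. The function $h(z)=\gamma\int(1-\beta z)^{-1}d\mu$ satisfies $|h|\le\gamma M$, so it is square integrable and $\hat u=-h\hat g$. A direct calculation gives
\begin{equation}\label{eq:real}
\operatorname{Re}\big(e^{i\omega/2}h(z)\big)=\gamma\cos(\omega/2)R(\omega).
\end{equation}
By Parseval's identity, the dissipated energy is
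\begin{equation}\label{eq:Q}
Q_T:=-\sum_{t=0}^{T-1}\langle g_t,\bar u_t\rangle=\frac{\gamma}{2\pi}\int\cos^2(\omega/2)R(\omega)|\hat g(\omega)|^2\,d\omega .
\end{equation}

\subsection{Bounding the energy}

\begin{lemma}\label{lem:energy}
If the constant $c$ in Theorem~\ref{thm:upper} is small enough, then for every $T\ge1$,
\[
Q_T\le C\Delta,\qquad\|u\|_{3,T}^2\le C\gamma\Delta,\qquad\|u\|_{2,T}^2\le C\gamma\Delta T^{\alpha},
\]
where $C$ depends only on $a,\delta,B$.
\end{lemma}

\paragraph{Proof} We first bound the steps by $Q_T$. Since $M^2/R\le B^3|\omega|^{-\alpha}$, Equation~\ref{eq:Q} gives
\[
\int|\omega|^{\alpha}|\hat{\bar u}|^2\,d\omega\le C\gamma Q_T.
\]
We apply the Hausdorff--Young inequality, which is dimension-free for Hilbert-valued functions, and then H\"older's inequality. As $3\alpha<1$,
\begin{equation}\label{eq:l3}
\|\bar u\|_{\ell^3(\mathbb Z)}^2\le C\|\hat{\bar u}\|_{L^{3/2}}^2\le C\Big(\int|\omega|^{-3\alpha}\Big)^{1/3}\int|\omega|^\alpha|\hat{\bar u}|^2\le C\gamma Q_T .
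\end{equation}
Next split $\bar u$ at frequency $1/T$. The high frequencies have squared $\ell^2$ norm at most $C\gamma Q_TT^\alpha$. By Cauchy--Schwarz, the low frequencies have squared supremum norm at most $C\gamma Q_TT^{\alpha-1}$. Hence
\begin{equation}\label{eq:l2}
\|\bar u\|_{2,T}^2\le C\gamma Q_TT^\alpha .
\end{equation}

To pass from $\bar u$ to $u$ we use the identity
\begin{equation}\label{eq:identity}
u_t=\tfrac32\bar u_t-\tfrac12\bar u_{t-1}+\tfrac14u''_t .
\end{equation}
The sequence $-u''$ is the convolution of $(h_k-h_{k-1})_k$, where $h_{-1}=0$, with $(g_t-g_{t-1})_t$. The first factor has $\ell^1$ norm at most $2\gamma$, since $h_k$ is nonnegative and decreases from $h_0=\gamma$. Also $|g_0|^2\le2L\Delta$, and $|g_t-g_{t-1}|\le L|u_{t-1}|$ for $1\le t<T$. For $p=2,3$ we obtain in turn
\begin{equation}\label{eq:second}
\|u''\|_{p,T}\le2\sqrt{2\gamma\Delta}+2\|u\|_{p,T-1},\qquad
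\|u\|_{p,T}\le4\|\bar u\|_{p,T}+\sqrt{2\gamma\Delta}.
\end{equation}

We now bound $Q_T$ by the steps. Write $U_T=\|u\|_{3,T}$. The error bound for the trapezoidal rule gives
\[
f(\theta_{t+1})-f(\theta_t)\le\tfrac12\langle\nabla f(\theta_t)+\nabla f(\theta_{t+1}),u_t\rangle+\tfrac{\rho}{12}|u_t|^3 .
\]
Summing over $t<T$, we get
\[
f(\theta_T)-f(\theta_0)\le-Q_T+\tfrac12\langle\nabla f(\theta_T),u_{T-1}\rangle+\tfrac\rho{12}U_T^3.
\]
Since $f(\theta_T)-\inf f\ge|\nabla f(\theta_T)|^2/(2L)$, it follows that
\begin{equation}\label{eq:Qbound}
Q_T\le\Delta+\tfrac L8U_T^2+\tfrac\rho{12}U_T^3 .
\end{equation}
When $\gamma L$ is small, Equations~\ref{eq:l3}, \ref{eq:second} and~\ref{eq:Qbound} imply
\begin{equation}\label{eq:boot}
U_T^2\le C_1\gamma(\Delta+\rho U_T^3)
\end{equation}
for some $C_1=C_1(a,\delta,B)\ge1$.

We show by induction that $U_T^2\le2C_1\gamma\Delta$, starting from $U_0=0$. If this holds for $T-1$, the first bound in Equation~\ref{eq:second} gives $|u_{T-1}|\le5U_{T-1}+2\sqrt{2\gamma\Delta}$. Thus $U_T\le8\sqrt{2C_1\gamma\Delta}$. When $\gamma^3\rho^2\Delta$ is small, this forces $\rho U_T^3\le\Delta$, and Equation~\ref{eq:boot} closes the induction. Equation~\ref{eq:Qbound} now bounds $Q_T$, and Equations~\ref{eq:l2} and~\ref{eq:second} bound $\|u\|_{2,T}$. \qed

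From here on, constants may also depend on $\gamma,L,\rho,\Delta$. Since $R$ is bounded below, Equation~\ref{eq:Q} gives $\sum_t|g_t+g_{t-1}|^2\le C$. The lemma gives $\sum_{1\le t<T}|g_t-g_{t-1}|^3\le C$. Both bounds are uniform in $T$, so $\nabla f(\theta_t)\to0$ and $|g_t|\le C$. Equations~\ref{eq:l3} and~\ref{eq:identity} then show that
\begin{equation}\label{eq:sup}
|g_t|+|u_t|\le C\qquad\text{for all integers }t.
\end{equation}

\subsection{Ruling out resonance}

For a curvature $\lambda\in[-L,L]$, define $D_\lambda(\omega)=1-z+\lambda zh(z)$. Fix a smooth even function $0\le\phi\le1$ which is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$.

\begin{lemma}\label{lem:kernel}
Let $n\ge1$ be a power of two, and let $k_j(\lambda)$, $j\in\mathbb Z$, be the Fourier coefficients of $(1-\phi(n\omega))/D_\lambda(\omega)$. Then
\[
\sum_j(1+|j|)\sup_{|\lambda|\le L}|k_j(\lambda)|\le Cn^{2+4\delta}.
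\]
\end{lemma}

\paragraph{Proof} Put $\kappa=M(\omega)/R(\omega)\ge1$. We claim that for $\omega\ne0$,
\begin{equation}\label{eq:nores}
|\omega|+|\lambda|\gamma M(\omega)\le C\kappa|D_\lambda(\omega)|.
\end{equation}
By Equation~\ref{eq:real}, the real part of $e^{-i\omega/2}D_\lambda$ is $\lambda\gamma\cos(\omega/2)R$. For $|\omega|\le\pi/2$ this gives $|\lambda|\gamma M\le\sqrt2\kappa|D_\lambda|$, and the claim follows from $|1-z|\le|D_\lambda|+|\lambda|\gamma M$. For $|\omega|\ge\pi/2$ we have $M\le1$ and $|D_\lambda|\ge\sqrt2-1$, so the claim holds there too.

Differentiating under the integral and using Equation~\ref{eq:denom}, we find that
\[
|\partial_\omega^rD_\lambda|\le C|\omega|^{-r}(|\omega|+|\lambda|\gamma M),\qquad 1\le r\le3.
\]
When $|\omega|\ge1/(2n)$ we have $\kappa\le Cn^\delta$. On that range Equation~\ref{eq:nores} yields
\[
|\partial_\omega^r(1/D_\lambda)|\le C\kappa^{r+1}|\omega|^{-r-1}\le Cn^{4\delta}|\omega|^{-r-1},\qquad0\le r\le3 .
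\]
Write $1-\phi(n\omega)$ as the sum of $1-\phi(\omega)$, which we index by $l=1$, and the functions $\phi(l\omega/2)-\phi(l\omega)$ for $l=2,4,\ldots,n$. Piece $l$ is smooth on the circle and supported where $|\omega|\asymp1/l$. Integrating by parts either zero or three times, its contribution to $k_j(\lambda)$ is at most $Cn^{4\delta}(1+|j|/l)^{-3}$. Multiplying by $1+|j|$ and summing over $j$ gives $Cn^{4\delta}l^2$. Summing over $l$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $n\le\tau$ be a power of two. Write $g=g^{\rm lo}+g^{\rm hi}$, where $\hat g^{\rm lo}=\phi(n\omega)\hat g$. On the support of $\phi(n\omega)$ we have $R\ge n^{a-\delta}/B$ and $\cos^2(\omega/2)\ge3/4$. Equation~\ref{eq:Q}, Lemma~\ref{lem:energy} and Cauchy--Schwarz give
\begin{equation}\label{eq:lo}
\frac1T\sum_{t=0}^{T-1}|g_t^{\rm lo}|\le C(Tn^{a-\delta})^{-1/2}.
\end{equation}

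For the high frequencies, fix $0\le t<T$ and freeze the Hessian $A_t=\nabla^2f(\theta_t)$. Define
\[
d^{\,t}_s=g_s-g_{s-1}-A_tu_{s-1},\qquad s\in\mathbb Z .
\]
This sequence is square summable, and its transform is $((1-z)I+zh(z)A_t)\hat g$. Diagonalizing $A_t$, we obtain the exact formula
\[
g_t^{\rm hi}=\sum_jk_j(A_t)\,d^{\,t}_{t-j},\qquad\|k_j(A_t)\|\le\sup_{|\lambda|\le L}|k_j(\lambda)|.
\]
If $1\le s<T$, the Lipschitz Hessian gives
\[
|d_s^{\,t}|\le\rho\,|u_{s-1}|\sum_{i=\min(s-1,t)}^{\max(s,t)-1}|u_i| .
\]
For fixed $j=t-s$ this sum has at most $|j|+1$ terms, at fixed offsets from $t$. By Cauchy--Schwarz, the total over $t$ of these bounds is at most $\rho(|j|+1)\|u\|_{2,T}^2$.

If $s<0$ then $d_s^{\,t}=0$. The remaining cases, $s=0$ and $s\ge T$, occur for at most $|j|+1$ values of $t$, and then $|d_s^{\,t}|\le C$ by Equation~\ref{eq:sup}. Lemma~\ref{lem:energy} therefore gives $\sum_{t<T}|d^{\,t}_{t-j}|\le C(1+|j|)T^\alpha$. By Lemma~\ref{lem:kernel},
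\begin{equation}\label{eq:hi}
\frac1T\sum_{t=0}^{T-1}|g_t^{\rm hi}|\le Cn^{2+4\delta}T^{a+\delta-1}.
\end{equation}

Finally, let $\nu=(1-2a)/(4+a)$. Then $\nu\le1/4$ and
\begin{equation}\label{eq:nu}
q(a)=\tfrac12(1+a\nu)=1-a-2\nu .
\end{equation}
Take $n$ to be the largest power of two not exceeding $T^\nu$. If $T\le\tau^4$ then $n\le\tau$, and the right sides of Equations~\ref{eq:lo} and~\ref{eq:hi} are both at most $CT^{-q(a)+2\delta}$.

The kernel is admissible because $h_0=\gamma$ and the gradients tend to zero. The last assertion of the theorem follows from Lemma~\ref{lem:examples}(a). \qed

\section{Lower Bound Proof}\label{app:lower}

Throughout, the kernel is admissible and satisfies the hypothesis of Theorem~\ref{thm:lower}(ii). Put
\[
H_k=h_0+\cdots+h_{k-1},\qquad G(z)=\sum_{k\ge1}H_kz^k,\qquad\Psi(z)=G(z)+1/L,
\]
so that $\theta_t=\theta_0-\sum_{s<t}H_{t-s}\nabla f(\theta_s)$. A power series $\Phi$ acts on a function $p$ of a real variable, vanishing far to the left, by $(\Phi p)(t)=\sum_k\Phi_kp(t-k)$.

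We call a partial derivative of $f$ along the iterates a \emph{force}. A coordinate which starts at zero and receives the forces $p(t)$ follows the path $-Gp$.

\subsection{The response to smooth forces}

\begin{lemma}\label{lem:response}
The function $\Psi$ is holomorphic in the unit disc and omits $(-\infty,0]$. For real $n\ge1$ put $m(n)=\Psi(e^{-1/n})$. Then $cn\le m(n)\le Cn^2$ and $|H_1+\cdots+H_t|\le Ct^3$. Moreover, if $\varphi\in C_c^\infty(0,\infty)$ and $p(t)=\varphi(t/n)$, then for $t\le34n$ and $0\le r\le3$,
\[
|(Gp)^{(r)}(t)|\le C_\varphi\,m(n)\,n^{-r},\qquad|(\Psi^{-1}p)^{(r)}(t)|\le C_\varphi\,m(n)^{-1}n^{-r},
\]
where $\Psi^{-1}=1/\Psi$.
\end{lemma}

\paragraph{Proof} On $f(x)=\lambda x^2/2$ the iterates are $P_t(\lambda)x_0$, where, as formal power series,
\[
(1-z)\sum_tP_t(\lambda)z^t=\frac1{1+\lambda G(z)}.
\]
Taking $x_0=\sqrt{2\Delta/\lambda}$, the hypothesis gives $\sum_{t<T}|P_t(\lambda)|\le C\sqrt{T/\lambda}$ for $0<\lambda\le L$. So the left side is holomorphic in the disc. Hence $G$ is meromorphic there and omits $(-\infty,-1/L]$. It has no pole, since near a pole it would take every sufficiently large value.

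Summation by parts also gives $|1+\lambda G(e^{-1/n})|\ge c\sqrt{\lambda n}$. Taking $\lambda$ to be a large constant times $1/n$ shows that $m(n)\ge cn$ for large $n$. This extends to all $n\ge1$ because $m$ is positive and continuous.

The function $\sqrt\Psi$ has positive real part. The Schwarz lemma gives $|\Psi(z)|\le C(1-|z|)^{-2}$, which bounds $m(n)$ from above. Cauchy's estimate for $G(z)/(1-z)$ then bounds $H_1+\cdots+H_t$.

Next apply the Schwarz--Pick lemma to $s\mapsto\Psi(e^{-s})^{1/2}$ on the right half-plane. The points $1/n$ and $(1+i\xi)/n$ have pseudo-hyperbolic distance $d=|\xi|/\sqrt{4+\xi^2}$, and $(1+d)/(1-d)\le(1+|\xi|)^2$. Therefore
\[
(1+|\xi|)^{-4}\le|\Psi(e^{-(1+i\xi)/n})|/m(n)\le(1+|\xi|)^4 .
\]
If $\tilde\varphi$ is the Laplace transform of $\varphi$, Laplace inversion gives
\[
(\Psi^{\pm1}p)(t)=\frac1{2\pi}\int_\R\Psi(e^{-(1+i\xi)/n})^{\pm1}\,\tilde\varphi(1+i\xi)\,e^{(1+i\xi)t/n}\,d\xi .
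\]
Since $\tilde\varphi(1+i\xi)$ decays faster than any power, we may differentiate under the integral. The stated bounds follow, using $G=\Psi-1/L$ and $m(n)\ge c$. \qed

We define the growth exponent $a\in[0,1]$ of the kernel by
\[
1+a=\liminf_{n\to\infty}\frac{\log m(n)}{\log n}.
\]

\begin{proposition}\label{prop:lower}
The conclusion of Theorem~\ref{thm:lower}(ii) holds for every $q>\max\{1/2,q(a)\}$.
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm:lower}} We always have $q(a)\le q_*$. If $h$ is rational then so is $G$, so $a\in\{0,1\}$ and $q(a)\le1/2$. The proposition thus gives (ii). If (i) failed for some $q$, the hypothesis of (ii) would hold. Applying (ii) with a slightly smaller exponent would give a contradiction. \qed

For $\mathrm{Beta}(a,1-a)$ we have $h(z)=\gamma(1-z)^{-a}$, so the growth exponent is $a$. This shows that $q(a)$ is exact for that method.

The rest of this appendix proves the proposition.

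\paragraph{Choosing the exponents} There is $\nu\in(0,1/4]$ such that
\[
2q>1+a\nu,\qquad q>1-a-2\nu,\qquad q>a\nu+\tfrac12(1-a).
\]
For the first two inequalities, use Equation~\ref{eq:nu} if $a<1/2$, and take $\nu$ small if $a\ge1/2$. The third holds because its right side is at most $1/2$. Fix $a'\in(-1,a)$ so close to $a$ that
\begin{equation}\label{eq:exponents}
2q>1+a\nu,\qquad q>1-a'-2\nu,\qquad q>a\nu+\tfrac12(1-a').
\end{equation}
We will choose a large scale $T_0$, then a large integer delay $t_*$, and finally the horizon. Constants denoted by $C$ do not depend on these choices. Put
\[
T_j=4^jT_0,\qquad\ell_j=T_j^{(1+a')/2}.
\]
Since $a'<a$,
\begin{equation}\label{eq:cheap}
\sum_{j\ge0}\ell_j^2/m(T_j)\longrightarrow0\qquad\text{as }T_0\to\infty .
\end{equation}

The \emph{size} of a smooth function $V$ is the largest of $\sup|V|$, $\sup\|\nabla^2V\|$ and $\sup\|\nabla^3V\|$. Our objective will be a convex quadratic with curvature at most $L/2$ and initial value at most $\Delta/2$, plus terms of total size at most $\min\{L,\rho,\Delta\}/4$. It will therefore belong to $\F$. We fix a smooth function $\sigma$, supported in $[-1,1]$, with $\sigma(v)=v$ for $|v|\le1/2$.

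\subsection{Reading a clock}

We measure \emph{time} from iteration $t_*$, so time $t$ means iteration $t_*+t$. A smooth path $X_j$ is a \emph{clock of level $j$} if:
\begin{itemize}
\item on $[2,34]$, the function $v\mapsto X_j(T_jv)/\ell_j$ has derivative at least $1/2$, and its first three derivatives are bounded by $C$;
\item $X_j(t)<X_j(3T_j)$ for all $t\le2T_j$.
\end{itemize}
Let $s(c)$ be the inverse of $X_j$ on $[2T_j,34T_j]$. Given a smooth force $p$ supported in $[3T_j,33T_j]$, a smooth path $Y$ and a width $b>0$, define the \emph{coupling}
\begin{equation}\label{eq:coupling}
\Gamma(c,y)=b\,p(s(c))\,\sigma\Big(\frac{y-Y(s(c))}b\Big)+\int_{-\infty}^{s(c)}p(v)Y'(v)\,dv .
\end{equation}
We extend it by constants on both sides of the range of $c$. The result is smooth on $\R^2$. It applies a prescribed force to $y$ without disturbing the clock.

\begin{lemma}\label{lem:coupling}
For all $t\le34T_j$ we have $\nabla\Gamma(X_j(t),Y(t))=(0,p(t))$.

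Suppose further that $n\le T_j$, $b=n\ell_j/T_j$, and $p$ is supported in an interval of length at most $30n$. Suppose that on this interval $|p^{(r)}|\le CFn^{-r}$ and $|Y^{(r)}|\le CEn^{-r}$ for $0\le r\le3$, where $E\le b$. Then the two summands of $\Gamma$ are bounded by $CFb$ and $CFE$ respectively. Their derivatives of order $r=2,3$ are bounded by $CFb^{1-r}$.
\end{lemma}

\paragraph{Proof} For $t\le2T_j$, both $p(t)$ and the gradient vanish. Otherwise $s(X_j(t))=t$, so $\partial_y\Gamma=p(t)$ and $\partial_c\Gamma=s'\cdot(-pY'+pY')=0$.

For the bounds, use $c/b$ and $y/b$ as variables. For $1\le r\le3$, the $r$th derivative of $s/n$ with respect to $c/b$ is at most $C(n/T_j)^{r-1}\le C$. The functions $p/F$ and $Y/b$ have bounded derivatives with respect to $s/n$. The derivative bounds follow from the chain rule, and the bounds on the values are immediate. \qed

Outside the support of $p\circ s$, the first summand vanishes and the second is locally constant.

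\subsection{Starting the first clock}

An arbitrary kernel need not move steadily down a slope. We obtain a steady motion by exciting exactly one unstable mode of a concave quadratic.

Let $z_0=e^{-1/T_0}$ and $\lambda=1/G(z_0)$. For large $T_0$ we have $0<\lambda\le2/m(T_0)$. Choose $r_0\in(z_0,1)$ so that $1-\lambda G$ has no zero on $|z|=r_0$. Let $\Pi(z)=\sum_k\Pi_kz^k$ be the real monic polynomial whose zeros are those of $1-\lambda G$ in $|z|<r_0$, with the multiplicity of $z_0$ reduced by one.

Suppose a coordinate starts at zero and receives the force $-\lambda w_k+\zeta\Pi_k$ at iteration $k$, where $w_k$ is its position. Then
\[
\sum_kw_kz^k=-\zeta\,\frac{G(z)\Pi(z)}{1-\lambda G(z)} .
\]
The only singularity in $|z|\le r_0$ is a simple pole at $z_0$. Hence $w_k=\zeta(Az_0^{-k}+O(r_0^{-k}))$ for a real $A\ne0$. Set $\zeta=\ell_0z_0^{t_*}/A$. As $t_*\to\infty$, we have $\zeta\to0$ and
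\[
\max_{-t_*\le t\le34T_0}\big|w_{t_*+t}-\ell_0e^{t/T_0}\big|\longrightarrow0 .
\]
Add to $\ell_0e^{t/T_0}$ a small bump at each of these integers, so that the sum $X_0$ satisfies $X_0(t)=w_{t_*+t}$ there. For large $t_*$, the path $X_0$ is a clock of level $0$.

It remains to produce these forces from a function. Since $h_0\ne0$, the polynomial $P_k$ has degree exactly $k$. So we may choose $\lambda_0\in(0,L/2]$ for which the numbers $P_k(\lambda_0)$, $k\ge0$, are distinct and nonzero. Give a coordinate $x$ the potential $\lambda_0x^2/2$, and start it at $x_0\ne0$ with $\lambda_0x_0^2\le\Delta$.

By admissibility, $x_k=P_k(\lambda_0)x_0\to0$, so each $x_k$ is isolated in this sequence. Choose smooth compactly supported functions $\psi_k$ which equal $1$ near $x_k$ and vanish near every other point of the sequence. For a coordinate $c_0$ starting at zero, define
\[
V_0(x,c_0)=-\frac{\lambda B_0^2}2\,\sigma(c_0/B_0)^2+\zeta\sum_{k\le\deg\Pi}\Pi_k\,\psi_k(x)\,\sigma(c_0-w_k),\qquad B_0=4e^{34}\ell_0 .
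\]
At $x=x_k$ this exerts no force on $x$, whatever the value of $c_0$. At $(x_k,w_k)$ it exerts the required force on $c_0$, up to time $34T_0$. Its first term has size at most $C\ell_0^2/m(T_0)$. The size of its second term tends to zero as $t_*\to\infty$.

\subsection{Passing to longer time scales}

Each clock now starts the next one. Fix $w\in C_c^\infty(0,\infty)$ which vanishes on $(-\infty,1]$, is nondecreasing up to $34$, and satisfies $w(v)=v$ on $[2,34]$. For $j\ge1$ define
\[
W_j(t)=\ell_jw(t/T_j),\qquad p_j=-\Psi^{-1}W_j,\qquad X_j=-Gp_j=W_j+p_j/L .
\]
The force $p_j$ vanishes for $t\le T_j$. For $t\le34T_j$ and $0\le r\le3$, Lemma~\ref{lem:response} gives
\[
|p_j^{(r)}(t)|\le C\ell_j\,m(T_j)^{-1}T_j^{-r}.
\]
So if $T_0$ is large, every $X_j$ is a clock of level $j$, and $|X_j-W_j|\le\ell_j/4$ up to time $34T_j$.

Fix smooth cutoffs $\chi_1,\chi_2$, supported in $(-\infty,4]$ and $[3,33]$ respectively, with $\chi_1+\chi_2=1$ on $(-\infty,32]$. We add a coordinate $c_j$, starting at zero, and supply the force $p_j$ in two parts.
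\begin{itemize}
\item The early part $\chi_1(t/T_j)p_j(t)$ is supported in $[4T_{j-1},16T_{j-1}]$. We supply it by a coupling $\Gamma_j(c_{j-1},c_j)$ which reads clock $j-1$, with $Y=X_j$ and $b=\ell_{j-1}$.
\item The late part $\chi_2(t/T_j)p_j(t)$ is supplied by a potential $V_j(c_j)$. This is the second summand of Equation~\ref{eq:coupling} for clock $j$ itself, with $Y=X_j$. It satisfies $V_j'(X_j(t))=\chi_2(t/T_j)p_j(t)$ for $t\le34T_j$.
\end{itemize}
By Lemma~\ref{lem:coupling}, both terms have size at most $C\ell_j^2/m(T_j)$. Using Equation~\ref{eq:cheap}, we fix $T_0$ and then $t_*$ so that the sizes of all the $V_j$ and $\Gamma_j$ sum to at most $\min\{L,\rho,\Delta\}/8$.

We will not control clock $j-1$ after time $32T_{j-1}=8T_j$. This does not affect clock $j$. Indeed, $X_j\le5\ell_j$ on the support of the early force, $b\le\ell_j$, and $\sigma$ is supported in $[-1,1]$. Since $X_j\ge7\ell_j$ on $[8T_j,32T_j]$,
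\begin{equation}\label{eq:gate}
\partial_{c_j}\Gamma_j(c,X_j(t))=0\qquad\text{for all }c\in\R\text{ and }8T_j\le t\le32T_j .
\end{equation}

\subsection{Keeping the gradient large}

Let $n\to\infty$ along a sequence on which $m(n)=n^{1+a+o(1)}$. Put
\[
T=\lceil n^{1/\nu}\rceil,\qquad\eps=T^{-q},\qquad b_*=nT^{-(1-a')/2}.
\]
By Equation~\ref{eq:exponents}, each of the quantities
\begin{equation}\label{eq:small}
T\eps^2m(n)/n,\qquad\eps/b_*^2,\qquad\eps\,m(n)/b_*
\end{equation}
is eventually bounded by a negative power of $T$. We keep only the clocks with $T_j\le T$.

Fix $\varphi\in C_c^\infty(0,3)$ with $\varphi=1$ on $[1,2]$. Consider each level with $2n\le T_j\le T$, and each integer $i$ for which $[(i+1)n,(i+2)n]$ meets $[4T_j,16T_j]$. We add a coordinate $y_{j,i}$, starting at zero, and couple it to clock $j$ with
\[
p(t)=\eps\,\varphi(t/n-i),\qquad Y=-Gp,\qquad b=n\ell_j/T_j\in[b_*,n].
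\]
This force is supported in $[3T_j,33T_j]$. By Lemma~\ref{lem:response} and Equation~\ref{eq:small}, Lemma~\ref{lem:coupling} applies for large $n$ with $F=\eps$ and $E=\eps\,m(n)$.

There are $O(T/n)$ of these couplings, on $O(\log T)$ levels. At any point, at most four per level have a nonzero first summand or a nonzero derivative. Their sum therefore has size at most
\[
C\,\frac Tn\,\eps^2m(n)+C\log T\,\Big(\eps n+\frac\eps{b_*}+\frac\eps{b_*^2}\Big).
\]
This tends to zero, by Equation~\ref{eq:small} and the bounds $n\le T^{1/4}$ and $\eps\le T^{-1/2}$.

For large $n$, the windows $[4T_j,16T_j]$ cover all iterations from $33n$ to $T$. For the earlier iterations we add one more coordinate $y$, starting at zero, with potential $\eps^{1/4}\sigma(\eps^{3/4}y)$. Its size tends to zero. Under the constant force $\eps$, this coordinate moves by at most $C\eps n^3\le C\eps^{-1/2}$ in the first $33n$ iterations. It therefore stays in the region where its force equals $\eps$.

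Let $f$ be the sum of all the terms introduced above. For large $n$, it belongs to $\F$.

\paragraph{Checking the trajectory} We claim that $x$ always follows $(x_k)$, and that $c_j$ and the $y_{j,i}$ follow their prescribed paths up to time $32T_j$. Positions are determined by earlier forces. By induction on the iteration, it suffices to check the forces at a time $t\le32T_j$ at which the claim holds.

The forces due to $V_0$ were checked above. Every coupling which reads clock $j$ has both its arguments on their prescribed paths. By Lemma~\ref{lem:coupling}, it exerts no force on $c_j$ and the prescribed force on its other argument. For $j\ge1$, the potential $V_j$ supplies the late part of $p_j$. The coupling $\Gamma_j$ supplies the early part, by Lemma~\ref{lem:coupling} if $t\le8T_j$ and by Equation~\ref{eq:gate} otherwise. This proves the claim.

Consequently, at each of $\theta_0,\ldots,\theta_{T-1}$, the partial derivative of $f$ in $y$ or in some $y_{j,i}$ equals $\eps$.

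\paragraph{Handling the output} Each of these partial derivatives comes from a single term of $f$, and has Lipschitz constant at most $C\eps\max\{1/b_*,\eps^{3/4}\}$. Put $r=\sqrt\eps\log T$. By Equation~\ref{eq:small}, for large $n$ we have $|\nabla f|\ge\eps/2$ within distance $r$ of each of $\theta_0,\ldots,\theta_{T-1}$.

If $|\nabla f(\widehat\theta_T)|\ge\eps/2$ we are done. Otherwise $\widehat\theta_T$ is farther than $r$ from all of these iterates. Take a unit vector $e$ and the cutoff $\phi$ from Appendix~\ref{app:upper}, and add to $f$ the term
\[
\eps\,\langle e,\theta-\widehat\theta_T\rangle\,\phi\big(|\theta-\widehat\theta_T|^2/r^2\big).
\]
Its size is at most $C\eps/r^2$, which tends to zero. It vanishes near the first $T$ iterates, so it changes neither them nor the output. The gradient at $\widehat\theta_T$ now has norm at least $\eps/2$. This proves Proposition~\ref{prop:lower}. \qed

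\section{The Number of Velocities}\label{app:count}

\paragraph{Proof of Theorem~\ref{thm:count}} For sufficiency, use Lemma~\ref{lem:examples}(c) with $a=a_*$ and a small positive $\delta\le(q_*-q)/2$. Then $\tau^4\ge N$ for some $K=O(\log\log N)$. Theorem~\ref{thm:upper} applies with a learning rate and a constant that do not depend on $K$.

For necessity we may assume $q<1$. Constants now depend only on $q,C_0,L,\rho,\Delta$, and we reuse $H_t$, $\sigma$ and the notion of size from Appendix~\ref{app:lower}. Here $H_t$ is nondecreasing and $H_t/t$ is nonincreasing. Applying Equation~\ref{eq:uptoN} with $T=2$ to $Lx^2/2$ shows that $\gamma\le C$, so $H_t\le Ct$. We claim that
\begin{equation}\label{eq:corridor}
cT^{2q-1}\le H_T\le CT^{1-q}\qquad\text{for }C\le T\le N.
\end{equation}

Let $c_1$ be a small constant, $\eps=c_1\min\{1,(TH_T)^{-1/2}\}$ and $b=2c_1/\eps$. The function $\eps b\,\sigma(x/b)$ has size $O(c_1)$. Starting from zero, its gradient equals $\eps$ for $T$ steps, because $\eps TH_T\le b/2$. Thus $\eps\le C_0T^{-q}$. For large $T$ this gives $TH_T\ge1$ and the lower bound in Equation~\ref{eq:corridor}.

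On this run the iterates are monotone. Each $x_t$ with $T/2\le t<T$ is at distance at least $r=\eps H_T/2$ from the others, and $r\asymp\sqrt{H_T/T}\le C$. For each such $t$, add a coordinate $y_t$ starting at zero and the term
\[
c_2\,r^3\,\phi\big(3(x-x_t)/r\big)\,\sigma(y_t/r).
\]
These terms have disjoint supports, so their sum has size $O(c_2)$. They exert no force on $x$ at the first $T$ iterates, and at step $t$ they give $y_t$ the force $c_2r^2$. For a small constant $c_2$ we obtain $\A_T\ge cH_T/T$. This gives the upper bound in Equation~\ref{eq:corridor}.

If there are $K$ velocities with weights $\mu_i$, then up to absolute constants
\[
H_t\asymp\gamma\sum_{i=1}^K\mu_i\min\{t,(1-\beta^{(i)})^{-1}\}.
\]
The right side is piecewise affine, with nonnegative coefficients and at most $K+1$ pieces. So the integers in $[C,N]$ split into at most $2K+2$ intervals, on each of which either $H_t$ or $H_t/t$ varies by at most an absolute factor.

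Let $[t_1,t_2]$ be such an interval. Equation~\ref{eq:corridor} gives $t_2^{2q-1}\le Ct_1^{1-q}$ in the first case and $t_2^q\le Ct_1^{2-2q}$ in the second. In both cases $\log(t_2+1)\le C\log t_1$. Chaining the intervals gives $\log N\le C^{2K+3}$, and hence $K\ge c\log\log N$. \qed

\section{Open Questions on Convergence}

\paragraph{Stochastic gradients} Our results assume exact gradients. We do not know the best exponent for a fixed kernel when the gradients are noisy.

\paragraph{Dimension and smoothness} The dimension of our hard functions grows with the horizon, and we control only their first three derivatives. A fixed dimension, or bounds on higher derivatives, may allow a larger exponent.

\end{document}
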